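\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
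\newcommand{\uH}{\underline{H}}
\newcommand{\VaR}{\mathrm{VaR}^{-}}
\newcommand{\TVaR}{\mathrm{TVaR}^{-}}

\begin{document}

\title{NP-Hardness of DC Pension Management with S-shaped Utility and Many Tail VaR Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mi, Xu and Yang obtained a closed-form optimal surplus for a defined-contribution pension member with concave utility, one tail VaR constraint and a portfolio insurance floor. They proposed S-shaped utility as the next step. Working in their complete market, we prove a limit to this extension when tail VaR is bounded at many confidence levels. Take any continuous, strictly increasing utility of sublinear power growth that is $C^2$ with positive second derivative near the floor. Given $n$ numbers in $[1,2]$, we construct $O(n)$ constraints under which the value function touches a supporting line exactly at their subset sums, up to an affine change of scale. Thus, with $m$ constraints, Lagrange duality can fail on $2^{\Omega(m)}$ separate intervals of initial wealth, and the optimal surplus can have $2^{\Omega(m)}$ discontinuities. For a fixed market and a fixed Kahneman--Tversky utility, with rational parameters and the floor below the reference point, it is NP-hard to approximate the quantiles of an optimal surplus within $m^{-C}$, for some constant $C$. In the same setting, an $\ep$-optimal surplus that exceeds the budget by at most $\ep$ can be found in time polynomial in the input length, the budget and $1/\ep$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm for the optimal value can replace $1/\ep$ by $\log(1/\ep)$.
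\end{abstract}

\section{Introduction}

The member of a defined-contribution (DC) pension plan carries the investment risk of the account. Models of such plans therefore restrict the lower tail of the surplus at retirement. A portfolio insurance (PI) constraint puts a floor under the surplus. A Value at Risk (VaR) constraint bounds one of its quantiles. A tail VaR (TVaR) constraint bounds its average over the worst outcomes. One confidence level says little about the shape of the tail, so it is natural to bound TVaR at several levels at once. Rockafellar and Uryasev \cite{RU02} use such families of constraints, and the adjusted expected shortfall of Burzoni et al.\ \cite{BMW22} is built on them.

For concave utility these constraints are well understood. Wei \cite{W18,W21} treats weighted VaR and TVaR by the quantile formulation; see He and Zhou \cite{HZ11} for this technique. Mi, Xu and Yang \cite{MXY23} study a DC plan with inflation risk under joint TVaR and PI constraints. They prove that Lagrange multipliers exist when both the budget and the TVaR constraint bind, and they obtain an optimal surplus with four explicit regions. They close by proposing S-shaped utilities, which are convex over losses \cite{TK92}.

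Existing results make such an extension look promising. Without risk constraints, and with an atomless pricing kernel, a non-concave utility may be replaced by its concave envelope; see Carpenter \cite{C00} and Reichlin \cite{R13}. Dong and Zheng \cite{DZ20} solve a DC problem with S-shaped utility and a VaR constraint. Chen et al.\ \cite{CSZ20} obtain closed forms for a non-concave objective under a single constraint of VaR or shortfall type. Hu and Liu \cite{HL25} solve the S-shaped problem under a first-order stochastic dominance constraint, which covers VaR bounds at any number of levels, using a single multiplier. For second-order dominance they observe that the minimax argument is unavailable and that concavification is not guaranteed, and they design a numerical method. Two obstructions are also known. Without a floor, a TVaR constraint may fail to restrain an S-shaped investor at all (Armstrong and Brigo \cite{AB19}). With bounds on the portfolio, concavification can fail (Dai et al.\ \cite{DKQW22}). Neither applies to the model of \cite{MXY23}, which has a floor and unrestricted trading.

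In this paper we keep that model, allow $m$ TVaR constraints, and prove lower bounds. There are three results.

First, suppose that the utility is smooth with positive second derivative at the floor. Then the constraints can be chosen so that the value function touches a supporting line exactly at a prescribed set of subset sums (Theorem \ref{thm:main}). As a consequence, the Lagrange method and concavification fail on exponentially many intervals of initial wealth, and the optimal surplus has exponentially many discontinuities (Theorem \ref{thm:jumps}). These statements need no complexity assumption. They show that, among smooth utilities, concavity is exactly the condition under which the value function is always concave (Corollary \ref{cor:iff}).

Second, for a fixed Kahneman--Tversky utility and a fixed market, it is NP-hard to locate an optimal surplus even with inverse polynomial accuracy. It is also NP-hard to compute the optimal value with high accuracy (Theorem \ref{thm:hard}).

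Third, the lower bound for the value has the right form. Time polynomial in $1/\ep$ suffices for accuracy $\ep$ (Theorem \ref{thm:scheme}), and under the strong exponential time hypothesis a positive power of $1/\ep$ is necessary for algorithms that are subexponential in $m$.

This reverses a familiar comparison. In scenario models with a linear objective, TVaR constraints give a linear program \cite{RU02}, while VaR gives an NP-hard problem \cite{BR07}. For an S-shaped member in a complete market, VaR constraints have an explicit solution \cite{HL25} and TVaR constraints are the hard ones.

Encoding subset sum in a non-convex program goes back to Sahni \cite{S74}, and maximizing finite sums of S-shaped functions under linear constraints is NP-hard \cite{UB13}. These arguments use indivisible coordinates. In an atomless market every event can be split, which is why concavification works there. K\v{r}et\'insk\'y and Meggendorfer \cite{KM18} prove NP-hardness for TVaR constraints on many different payoffs of a Markov decision process that is part of the input. Here there is one payoff, and only the constraints and the budget vary. To our knowledge, no hardness result was known in this setting. Our examples are worst cases: they use many closely spaced levels, and the effects are small in monetary terms. They do not exclude a closed form for one constraint, or for a fixed number of them.

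Section \ref{sec:problem} describes the model. Section \ref{sec:mq} gives its quantile formulation and some benchmark problems. Section \ref{sec:quantile} constructs the constraints and finds the optimal solutions. Section \ref{sec:complexity} contains the complexity analysis, and Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

\subsection{Financial market}

We use the market of \cite{MXY23}. Its filtration is generated by a two-dimensional Brownian motion $W$. There is a cash bond with rate $r_0$, an inflation-linked bond and a stock. The two risky prices are geometric Brownian motions with an invertible volatility matrix $\boldsymbol{\sigma}$ and a constant market price of risk $\xi\neq0$. The pricing kernel at the retirement date $T$ is
\[
\rho=\exp\big(-r_0T-\tfrac12\|\xi\|^2T-\xi^{\top}W(T)\big).
\]
Let $F_\rho$ be its distribution function and put $q(z)=F_\rho^{-1}(1-z)$. The function $q$ is smooth on $(0,1)$, with $q'<0$, $q(0+)=\infty$ and $q(1-)=0$. All real powers of $q$ are integrable.

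\subsection{DC pension plan}

The member pays in a fraction $\bar c$ of a salary $Y$, which is a geometric Brownian motion driven by $W$. If $\pi$ denotes the amounts held in the risky assets, the account satisfies
\[
\mathrm{d}X(t)=r_0X(t)\dd t+\pi(t)^{\top}\boldsymbol{\sigma}\big(\xi\dd t+\mathrm{d}W(t)\big)+\bar c\,Y(t)\dd t .
\]
Let $L(T)$ be the value at retirement of the member's basic living costs. The surplus is $Z=X(T)-L(T)$. As in \cite{MXY23}, a strategy is admissible if it is progressively measurable, almost surely square integrable, and keeps the account plus the price of future contributions at or above the price of $L(T)$.

For $z\in(0,1)$ write
\[
\VaR_z(Z)=\inf\{y:\bp(Z\leq y)\geq z\},\qquad \TVaR_z(Z)=\frac1z\int_0^z\VaR_s(Z)\dd s .
\]
Given a floor $\ell\geq0$, levels $\alpha_1,\dots,\alpha_m\in(0,1)$ and thresholds $\kappa_1,\dots,\kappa_m$, the member solves
\begin{equation}\label{dynamic}
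\sup_{\pi\text{ admissible}}\ \be[u(Z)]\quad\text{s.t.}\quad Z\geq\ell,\quad \TVaR_{\alpha_j}(Z)\geq\kappa_j\quad(1\leq j\leq m).
\end{equation}
The problem of \cite{MXY23} has $m=1$ and $u$ strictly concave. We impose the first of the following assumptions throughout, and the second for the lower bounds.

\begin{assumption}\label{ass:growth}
The function $u:[\ell,\infty)\to\R$ is continuous and strictly increasing, and $u(y)=O(y^{\gamma})$ as $y\to\infty$ for some $\gamma\in(0,1)$.
\end{assumption}

\begin{assumption}\label{ass:convex}
The function $u$ is $C^2$ on some interval $[\ell,\ell']$ with $\ell'>\ell$, and $u''(\ell)>0$.
\end{assumption}

Both hold for the Kahneman--Tversky utility
\begin{equation}\label{KT}
u(y)=\begin{cases}(y-y_{\rm ref})^{\gamma_1},&y\geq y_{\rm ref},\\ -\chi\,(y_{\rm ref}-y)^{\gamma_2},&y<y_{\rm ref},\end{cases}
\qquad \gamma_1,\gamma_2\in(0,1),\quad\chi>0,\quad y_{\rm ref}>\ell .
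\end{equation}

\section{Martingale method and quantile formulation}\label{sec:mq}

\subsection{Reduction to a quantile problem}

Let $z_0$ be the initial account plus the price of all contributions minus the price of $L(T)$. By the martingale method \cite[Section 3.1]{MXY23}, every admissible surplus satisfies $\be[\rho Z]\leq z_0$, and every $\mathcal F_T$-measurable $Z\geq0$ with $\be[\rho Z]=z_0$ is the surplus of an admissible strategy. We call $x=z_0-\ell\,\be[\rho]$ the budget. It differs from the initial wealth by a constant.

Let $\cG$ be the set of nondecreasing left-continuous functions $G:(0,1)\to[0,\infty)$. Put $U(y)=u(\ell+y)-u(\ell)$ and
\[
H_G(z)=\int_0^zG(s)\dd s,\qquad \cU(G)=\int_0^1U(G)\dd z,\qquad c(G)=\int_0^1Gq\dd z=\int_0^1H_G\,|q'|\dd z .
\]
If $Z-\ell$ has quantile $G$, the Hardy--Littlewood inequality gives $\be[\rho(Z-\ell)]\geq c(G)$, with equality for $Z=\ell+G(1-F_\rho(\rho))$; see \cite{HZ11}. Hence \eqref{dynamic} has value $u(\ell)+V(x)$, where
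\begin{equation}\label{quantile}
V(x)=\sup\big\{\cU(G):\ G\in\cG,\ c(G)\leq x,\ H_G\geq\uH\text{ on }\cL\big\},
\end{equation}
with $\cL=\{\alpha_1,\dots,\alpha_m\}$ and $\uH(\alpha_j)=\alpha_j(\kappa_j-\ell)$. The quantiles of the optimal surpluses are the functions $\ell+G$ with $G$ optimal for \eqref{quantile}. We consider $V$ only at feasible budgets. From now on we work with \eqref{quantile}.

\subsection{Well-posedness}

\begin{lemma}\label{lem:exist}
Let $\gamma'=(1+\gamma)/2$. There is a constant $C$ such that, whenever $G\in\cG$, $c(G)\leq x$ and $B\geq1$,
\begin{equation}\label{tail}
G(z)\leq x\Big/\int_z^1q(s)\dd s,\qquad \int_{\{G>B\}}U(G)\dd z\leq Cx^{\gamma'}B^{\gamma-\gamma'} .
\end{equation}
If \eqref{quantile} is feasible, it has an optimal solution, and every optimal solution has cost $x$.
\end{lemma}

\begin{proof}
The first bound follows from monotonicity. H\"older's inequality gives $\int G^{\gamma'}\leq x^{\gamma'}(\int q^{-\gamma'/(1-\gamma')})^{1-\gamma'}$, which implies the second. By Helly's theorem, a maximizing sequence has a subsequence converging almost everywhere to some $G\in\cG$. The TVaR constraints pass to the limit by bounded convergence, the budget constraint by Fatou's lemma, and the objective by \eqref{tail}. Finally, any unused budget would buy a positive constant, which raises the objective.
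\end{proof}

\subsection{Benchmark problems}

The following standard observations show that neither non-concave utility nor a large number of constraints is an obstacle by itself.

\begin{proposition}\label{prop:bench}
The function $V$ is concave if $u$ is concave. It is also concave for arbitrary $u$ if the constraints $\TVaR_{\alpha_j}(Z)\geq\kappa_j$ are replaced by VaR constraints $\bp(Z\geq\kappa_j)\geq1-\alpha_j$, or by upper bounds $\TVaR_{\alpha_j}(Z)\leq\kappa_j$.
\end{proposition}

\begin{proof}
In the first case \eqref{quantile} is a concave program in $G$. In the other cases, use the distribution function $F$ of $Z-\ell$ as the variable. The objective and the VaR constraints are linear in $F$. The functionals
\[
c(G)=\int_0^\infty\!\!\int_{F(y)}^1q(z)\dd z\dd y,\qquad H_G(z)=\sup_{y\geq0}\Big(zy-\int_0^yF(s)\dd s\Big)
\]
are convex in $F$. So we again have a concave program.
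\end{proof}

Thus a concave utility lets us average quantiles, and VaR constraints let us average distributions. In \eqref{quantile} with non-concave $u$, the first operation may lose utility and the second may break the constraints.

\section{Quantile optimization and optimal solutions}\label{sec:quantile}

In this section Assumption \ref{ass:convex} holds unless stated otherwise. Fix $\alpha\in(0,1)$; all levels will lie in $(0,\alpha]$. Decreasing $\alpha$ if necessary, we take it to be rational. For a multiplier $\nu>0$ put $J(G)=\cU(G)-\nu c(G)$, and consider the auxiliary problem
\begin{equation}\label{aux}
\sup\big\{J(G):\ G\in\cG,\ c(G)<\infty,\ H_G\geq\uH\text{ on }\cL\big\}.
\end{equation}

We will choose the constraints so that \eqref{aux} has exactly $2^n$ solutions. The idea is as follows. If $G$ is a staircase, the graph of $H_G$ is a convex polygon. A binding TVaR constraint holds a side of this polygon at one point, about which the side can still rotate. We place that point so that rotation has no first-order effect on $J$. At second order, convexity of $U$ rewards rotating two adjacent sides in opposite directions, whichever way they turn. Further constraints limit the rotation, which leaves two best positions for each pair of sides. We give these positions the same value of $J$ and a prescribed difference in cost. Most of the work is to show that no other quantile does as well.

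\subsection{A staircase and its perturbations}

We write $U[y,y']$ and $U[y,y',y'']$ for divided differences, with the usual meaning at repeated arguments. Let $\theta=10^{-3}$. Multiplying $U$ by a positive rational constant, we can choose a rational $b\in(0,1]$ such that
\[
U\in C^2[0,2b],\qquad 1\leq U''\leq1+\theta\quad\text{on }[0,2b].
\]
Second divided differences on this interval then lie in $[\frac12,\frac{1+\theta}2]$. Choose $M$ such that $U'\leq M$ on $[0,b]$ and $U(y)-U(b)\leq M(y-b)$ for all $y\geq b$. Choose rationals $\nu>0$ and $a\in(0,\alpha)$ with
\begin{equation}\label{nua}
\nu q(\alpha)>M,\qquad\int_a^\alpha(\alpha-z)|q'(z)|\dd z\geq\be[\rho].
\end{equation}
The second choice is possible because $q(0+)=\infty$. Put
\[
k_0=a/2,\qquad Q=\nu q(k_0),\qquad c_0=\int_\alpha^1(\nu q-M)^+\dd z>0 .
\]
Finally choose a rational $\omega\in(0,a/4]$ so small that the minimum $q_*$ and the maximum $q^*$ of $|q'|$ on $[k_0-\omega,k_0+2\omega]$ satisfy
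\begin{equation}\label{omega}
q^*\leq(1+\theta)q_*,\qquad 2\omega\nu q^*\leq\theta b,\qquad\text{and also}\quad 4Q\omega\leq c_0 .
\end{equation}
The letter $C$ denotes constants that depend only on the market, $u$, $\ell$ and $\alpha$. They may change from line to line.

For $n\geq1$ set
\[
N=3n,\qquad h=\omega/N,\qquad\Delta=b/(4n+1),\qquad k_j=k_0+jh\quad(0\leq j\leq N).
\]
By \eqref{omega},
\begin{equation}\label{small}
\nu q^*h\leq\theta\Delta .
\end{equation}
Let $b_0=0$. For $0\leq j\leq N$, let $b_{j+1}-b_j$ be $2\Delta$ if $j\equiv1\pmod 3$, and $\Delta$ otherwise. Then $b_{N+1}=b$. We call $(k_{j-1},k_j]$ \emph{step $j$}, for $1\leq j\leq N$. Let $S^0\in\cG$ equal $0$ on $(0,k_0]$, $b_j$ on step $j$, and $b$ on $(k_N,1)$. Write $H^0=H_{S^0}$.

For $1\leq j\leq N$, let $p_j$ be the barycenter of the following positive measure on $[k_{j-1},k_j]$:
\[
\mu_j=\big(U'(b_j)-U[b_{j-1},b_j]\big)\delta_{k_{j-1}}+\big(U[b_j,b_{j+1}]-U'(b_j)\big)\delta_{k_j}+\nu|q'(z)|\dd z .
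\]
This measure exceeds $\frac12(b_j-b_{j-1})\delta_{k_{j-1}}+\frac12(b_{j+1}-b_j)\delta_{k_j}$ by a positive measure of mass at most $\frac52\theta\Delta$. Therefore
\begin{equation}\label{pivot}
\frac{p_j-k_{j-1}}h\ \text{ is within }\frac1{100}\text{ of }\ \frac23,\ \frac13,\ \frac12\quad\text{for }j\equiv1,\,2,\,0\pmod3,\text{ respectively}.
\end{equation}
Put $p_0=k_0-h/2$ and $p_{N+1}=k_N+h/2$. Note that $p_{N+1}\leq7a/8$.

Let $\cB$ be the box of all $(\sigma,t)\in\R^N\times\R^{N+1}$ with $|\sigma_j|\leq\Delta/100$ and $|t_j|\leq h\Delta/100$. With the convention $\sigma_0=t_0=\sigma_{N+1}=0$, define the lines
\[
L_j(z)=H^0(p_j)+t_j+(b_j+\sigma_j)(z-p_j),\qquad0\leq j\leq N+1 .
\]
At $k_j$ the lines $L_j$ and $L_{j+1}$ differ by at most $h\Delta/25$, and their slopes differ by at least $0.98\Delta$. So they cross within $h/20$ of $k_j$, and $\max_iL_i=L_j$ between consecutive crossing points. Let $S_{\sigma,t}\in\cG$ be the left derivative of $\max_iL_i$. Thus $H_{S_{\sigma,t}}=\max_iL_i$ and $S_{0,0}=S^0$. Put $\cJ(\sigma,t)=J(S_{\sigma,t})$ and $\cC(\sigma,t)=c(S_{\sigma,t})$.

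\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item The functions $\cJ$ and $\cC$ are $C^2$ on $\cB$, with first and second partial derivatives bounded by $N^C$. At the origin, $\partial_{\sigma_j}\cJ=0$ and $\partial_{t_j}\cJ=-\lambda_j$, where $\lambda_j\geq N^{-C}$ and $\sum_{j=1}^{N+1}\lambda_j\leq Q$.
\item If $(\sigma_{3i-2},\sigma_{3i-1},\sigma_{3i})=(-y_i,y_i',0)$ for $1\leq i\leq n$, then
\[
\cJ(\sigma,0)=J(S^0)+\sum_{i=1}^nF_i(y_i,y_i'),\qquad\cC(\sigma,0)=c(S^0)+\sum_{i=1}^nP_i(y_i,y_i'),
\]
where $F_i$, $\nabla F_i$ and $P_i$ vanish at $(0,0)$. Put $B_i=(p_{3i-1}-p_{3i-2})/2\geq0.3h$. On $[-\Delta/100,\Delta/100]^2$,
\begin{equation}\label{hess}
|\partial_{11}F_i|,\quad|\partial_{22}F_i|,\quad|\partial_{12}F_i-B_i|\ \leq\ B_i/16 .
\end{equation}
The function $g_i(s)=P_i(s,s)$ satisfies $0.3\,q_*h^2\leq g_i'(0)\leq0.4\,q_*h^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside $(p_0,p_{N+1}]$ the staircase does not depend on $(\sigma,t)$. On the block $(p_j,p_{j+1}]$, whose length is at most $2h$, it jumps from $s=b_j+\sigma_j$ to $s'=b_{j+1}+\sigma_{j+1}$ at a point $k$. With $l^-=k-p_j$ and $l^+=p_{j+1}-k$, this point is determined by
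\[
l^-s+l^+s'=H^0(p_{j+1})-H^0(p_j)+t_{j+1}-t_j .
\]
The utility and the cost of the block are
\[
\Phi=l^-U(s)+l^+U(s'),\qquad\Upsilon=s\int_{p_j}^kq\dd z+s'\int_k^{p_{j+1}}q\dd z .
\]
Since $s'-s\geq0.98\Delta$, smoothness and the bounds $N^C$ follow. Using $\partial_sk=l^-/(s'-s)$ and $\partial_{s'}k=l^+/(s'-s)$, we get
\begin{align*}
\Phi_s&=l^-\big(U'(s)-U[s,s']\big),&\Upsilon_s&=\int_{p_j}^k(z-p_j)|q'|\dd z,\\
\Phi_{s'}&=l^+\big(U'(s')-U[s,s']\big),&\Upsilon_{s'}&=\int_k^{p_{j+1}}(z-p_{j+1})|q'|\dd z .
\end{align*}
Adding the two blocks that meet at $p_j$ gives, at the origin,
\begin{equation}\label{first}
\partial_{\sigma_j}\cJ=-\int(z-p_j)\dd\mu_j=0,\qquad\partial_{\sigma_j}\cC=\int_{k_{j-1}}^{k_j}(z-p_j)|q'|\dd z .
\end{equation}
The derivative of $\Phi-\nu\Upsilon$ in $t_{j+1}$ is $U[s,s']-\nu q(k)$, and its derivative in $t_j$ is the negative of this. So for $j\leq N$ the number $\lambda_j$ is the mass of $\mu_j$, which is at least $\Delta$. Also $\lambda_{N+1}=\nu q(k_N)-U[b_N,b]\geq\nu q(\alpha)-M>0$. The sum telescopes to $Q-U[0,b_1]\leq Q$. This proves the first part.

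When all $\sigma_{3i}$ vanish, each block depends on at most one pair $(y_i,y_i')$. This gives the two decompositions. Differentiating again,
\begin{gather*}
\Phi_{ss}=l^-\big(U''(s)-2U[s,s,s']\big),\qquad\Phi_{s's'}=l^+\big(U''(s')-2U[s,s',s']\big),\\
\Phi_{ss'}=-l^+U[s,s,s']-l^-U[s,s',s'] .
\end{gather*}
Hence $|\Phi_{ss}|$, $|\Phi_{s's'}|$ and $|\Phi_{ss'}+\frac12(p_{j+1}-p_j)|$ are at most $2\theta h$. The second derivatives of $\Upsilon$ are $|q'(k)|/(s'-s)$ times $(l^-)^2$, $l^-l^+$ and $(l^+)^2$. After multiplication by $\nu$ they are at most $5\theta h$, by \eqref{small}. At most two blocks contribute to each second derivative of $F_i$, and $14\theta h\leq B_i/16$. Recalling the sign in $\sigma_{3i-2}=-y_i$, we obtain \eqref{hess}.

Finally, by \eqref{first}, \eqref{pivot} and \eqref{omega}, both $-\partial_{\sigma_{3i-2}}\cC$ and $\partial_{\sigma_{3i-1}}\cC$ are within $(\frac1{100}+\theta)q_*h^2$ of $q_*h^2/6$ at the origin. Their sum is $g_i'(0)$.
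\end{proof}

\subsection{Choice of the TVaR constraints}

Fix weights $w_1,\dots,w_n\in[1,2]$, and write $w(A)=\sum_{i\in A}w_i$ for $A\subseteq\{1,\dots,n\}$. Let $\eta=N^{-K}$. The integer $K$ is a large constant, independent of $n$ and the weights, which is fixed in the proof of Proposition \ref{prop:stable}. Until then, the constants $C$ do not depend on $K$. Write $f_i(s)=F_i(s,s)$.

\begin{lemma}\label{lem:tune}
If $K$ is large enough, there are numbers $s_i^-<0<s_i^+$ with $N^{-C}\eta\leq|s_i^\pm|\leq N^C\eta$ such that
\begin{equation}\label{tie}
f_i(s_i^+)=f_i(s_i^-)>0,\qquad g_i(s_i^+)-g_i(s_i^-)=\eta w_i .
\end{equation}
Moreover, for every $(y,y')\in[s_i^-,s_i^+]^2$ there is $s\in\{s_i^-,s_i^+\}$ such that
\begin{equation}\label{corner}
F_i(y,y')\leq f_i(s)-\tfrac14B_i|s|\big(|y-s|+|y'-s|\big).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $i$. By Lemma \ref{lem:calc}, $f(0)=f'(0)=0$, and on an interval $|s|\leq N^{-C}$ we have
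\[
\tfrac74B\leq f''\leq\tfrac94B,\qquad\tfrac14q_*h^2\leq g'\leq\tfrac12q_*h^2 .
\]
For $s>0$ with $2s$ in this interval, there is a unique $s^*(s)<0$ in the interval with $f(s^*)=f(s)$. The ratio $|s^*|/s$ lies between $(7/9)^{1/2}$ and $(9/7)^{1/2}$. Hence both this ratio and $-\mathrm{d}s^*/\mathrm{d}s=f'(s)/|f'(s^*)|$ lie in $[\frac12,2]$. So $g(s)-g(s^*(s))$ starts from $0$ and has derivative between $\frac38q_*h^2$ and $\frac32q_*h^2$. For large $K$ it takes the value $\eta w_i$ at a unique point $s^+$. Put $s^-=s^*(s^+)$. This gives \eqref{tie} and the bounds on $|s^\pm|$.

For \eqref{corner}, suppose that $\bar y=(y+y')/2\geq0$ and take $s=s^+$. The other case is symmetric, with $s=s^-$. Put $d=|y-s|+|y'-s|=2(s-\bar y)$. All coordinates in the square are at most $2s$ in absolute value. So by \eqref{hess}, both partial derivatives of $F(y,y')-Byy'$ are bounded there by $Bs/4$. Also $s^2-yy'\geq s^2-\bar y^2\geq sd/2$. Therefore
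\[
f(s)-F(y,y')\geq B(s^2-yy')-Bsd/4\geq Bsd/4 .\qedhere
\]
\end{proof}

For $A\subseteq\{1,\dots,n\}$ define $\sigma^A$ by $(\sigma^A_{3i-2},\sigma^A_{3i-1},\sigma^A_{3i})=(-s,s,0)$, where $s=s_i^+$ if $i\in A$ and $s=s_i^-$ otherwise. Let $S_A=S_{\sigma^A,0}$. By \eqref{tie}, the number $J_0=J(S_A)$ does not depend on $A$, and
\begin{equation}\label{SA}
J_0\geq J(S^0),\qquad c(S_A)=c(S_\emptyset)+\eta w(A).
\end{equation}

We can now define the constraints. The set $\cL$ of levels consists of
\begin{itemize}
\item the points $k_0+ih/100$ for $0\leq i\leq100N$;
\item the points $p_1,\dots,p_N$;
\item a fixed rational grid of $[k_0+\omega,\alpha]$ that contains both ends and has mesh at most $\omega$.
\end{itemize}
Thus $N\leq m\leq303n+C$. The thresholds are given by
\[
\uH(z)=\min_AH_{S_A}(z).
\]

We record some properties of $\uH$. Let $r=\max_{i,\pm}|s_i^\pm|$, and let $I_j$ be the smallest interval containing $\sigma_j^A$ for all $A$. The function $\uH$ is $b$-Lipschitz, and the formula $H_{S_A}=\max_jL_j$ gives
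\begin{equation}\label{uH1}
\uH\geq H^0-r,\qquad\uH=H^0\ \text{ at }\ k_0,\ p_1,\dots,p_N\text{ and }\alpha .
\end{equation}
For the equality at $k_0$, take $A$ with $\sigma_1^A>0$. We call the levels $k_{j-1}+h/10$ and $k_j-h/10$ the \emph{guards} of step $j$. They lie on opposite sides of $p_j$, at distance at least $h/5$ from it. At a guard $z$ of step $j$,
\begin{equation}\label{uH2}
\uH(z)=H^0(z)+\min_{s\in I_j}s(z-p_j).
\end{equation}

It remains to describe the surplus in good states. Let $\Gamma(z)$ be the smallest maximizer of $U(y)-\nu q(z)y$ over $y\geq b$. Since $q$ is continuous and strictly decreasing, $\Gamma$ belongs to $\cG$, and the maximizer is unique wherever $\Gamma$ is continuous. We have $\Gamma=b$ wherever $\nu q\geq M$, in particular on $(0,\alpha]$. Assumption \ref{ass:growth} gives $\Gamma\leq C(1+q^{-1/(1-\gamma)})$, so $c(\Gamma)<\infty$. Regarding $b$ as a constant quantile, define
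\[
G_A=S_A+\Gamma-b,\qquad J^*=J_0+J(\Gamma)-J(b),\qquad x_\emptyset=c(G_\emptyset).
\]
Then $G_A\wedge b=S_A$ and $G_A\vee b=\Gamma$. For every $G\in\cG$ of finite cost,
\begin{equation}\label{split}
J(G)=J(G\wedge b)+J(G\vee b)-J(b),\qquad c(G)=c(G\wedge b)+c(G\vee b)-c(b).
\end{equation}
Hence each $G_A$ satisfies the TVaR constraints, and
\begin{equation}\label{GA}
J(G_A)=J^*,\qquad c(G_A)=x_\emptyset+\eta w(A).
\end{equation}

\subsection{Optimal solutions for the auxiliary problem}

We need three lemmas. The first controls the part of a quantile that lies above $b$.

\begin{lemma}\label{lem:upper}
Let $\zeta\geq0$, and let $G\in\cG$ have finite cost and satisfy $H_G\geq\uH-\zeta$ on $\cL$. Put $S=G\wedge b$ and $\Lambda=J(\Gamma)-J(G\vee b)$.
\begin{enumerate}
\item We have $\Lambda\geq0$, with equality only if $G\vee b=\Gamma$. If $\Lambda\leq1$, then $|c(G\vee b)-c(\Gamma)|\leq C\sqrt\Lambda$.
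\item We have $H_S\geq\uH-v$ on $\cL$, where $v=\zeta+\Lambda/(4Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence follows from pointwise maximization. Let $\psi(y)=\be[\max_{s\geq b}(U(s)-y\rho s)]$ for $y>0$. As a function of $\log y$, this is a Gaussian convolution of a function of at most exponential growth. So $\psi$ is smooth. Since $\psi(y)\geq\cU(\Gamma)-yc(\Gamma)$ with equality at $y=\nu$, we have $\psi'(\nu)=-c(\Gamma)$. Thus, for $|\tau|\leq\nu/2$,
\[
\psi(\nu)-\Lambda-\tau c(G\vee b)\leq\psi(\nu+\tau)\leq\psi(\nu)-\tau c(\Gamma)+C\tau^2 .
\]
For $0<\Lambda\leq1$, the choices $\tau=\pm\nu\sqrt\Lambda/2$ give the cost estimate.

Let $e=(G(\alpha)-b)^+$. The integrand of $\Lambda$ is nonnegative, and it is at least $(\nu q(z)-M)e$ at each $z>\alpha$ with $\nu q(z)>M$. So $\Lambda\geq c_0e$, and \eqref{omega} gives $\omega e\leq\Lambda/(4Q)$.

At levels where $G\leq b$ we have $H_S=H_G$. If there are other levels, let $z'$ be the smallest of them. If $z'=k_0$, then $H_S(z')\geq0=\uH(z')$. Otherwise $G\leq b$ up to the preceding level, so $H_S(z')\geq H_G(z')-\omega e\geq\uH(z')-v$. To the right of $z'$, the function $H_S$ has slope $b$ while $\uH$ is $b$-Lipschitz. So the inequality persists.
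\end{proof}

The second lemma compares two quantiles bounded by $b$ through their integrals.

\begin{lemma}\label{lem:compare}
Let $S,S'\in\cG$ be bounded by $b$, with $S'=b$ on $[a,1)$. Put $E=H_S-H_{S'}$ and $\Psi(z)=U[S(z),S'(z)]$. There is a positive measure $\Pi\geq\nu|q'|\dd z$ on $(0,\alpha]$ with $\Pi([z,\alpha])=\nu q(z)-\Psi(z)$, and
\[
J(S')-J(S)\geq\int_{(0,a)}E\dd\Pi+E(\alpha)\,\Pi([a,\alpha]).
\]
\end{lemma}

\begin{proof}
Since $U$ is convex on $[0,b]$, the function $\Psi$ is nondecreasing and left-continuous, with values in $[0,M]$. Together with \eqref{nua}, this gives $\Pi$. We have
\[
J(S')-J(S)=\int_0^1(\nu q-\Psi)(S-S')\dd z .
\]
By Fubini's theorem the integral over $(0,\alpha]$ equals $\int E\dd\Pi$. Let $d=b-S(\alpha)$. The integral over $(\alpha,1)$ is at least $-\nu d\,\be[\rho]$. On $[a,\alpha]$ we have $E(z)\geq E(\alpha)+d(\alpha-z)$, so \eqref{nua} gives
\[
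\int_{[a,\alpha]}E\dd\Pi\geq E(\alpha)\,\Pi([a,\alpha])+\nu d\,\be[\rho].
\]
Adding these estimates proves the claim.
\end{proof}

The third lemma is the global step. A competitor can gain by letting $H_S$ dip below $H^0$ between two levels. We show that convexity of $H_S$ then forces a larger loss elsewhere.

\begin{lemma}\label{lem:local}
Let $v'\geq0$, and let $S\in\cG$ be bounded by $b$. Suppose that $D=H_S-H^0+v'$ is nonnegative on $\cL$. Put $d_j=D(k_j)$ and $\bar d=\sum_{j=0}^Nd_j$. Then
\[
J(S)\leq J(S^0)+Qv'-\Delta\bar d/3,\qquad|D|\leq\bar d\ \text{ on }[k_0,\alpha].
\]
\end{lemma}

\begin{proof}
Write $D^-=\max(-D,0)$. We first claim that
\begin{equation}\label{dip}
D^-\leq\tfrac2{99}(d_{j-1}+d_j)\quad\text{on step }j .
\end{equation}
The function $D$ is convex on the step. A point $z$ of the step lies between two levels $z'$ and $z'+h/100$. One of the two remaining parts of the step has length at least $99h/200$. By symmetry, let it be $[k_{j-1},z']$. Convexity and $D(z')\geq0$ give
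\[
D(z)\geq-\frac{z-z'}{z'-k_{j-1}}\,d_{j-1}\geq-\tfrac2{99}d_{j-1},
\]
which proves \eqref{dip}. Also $D\leq\max(d_{j-1},d_j)$ on the step. On $[k_N,\alpha]$ the function $D$ is nonincreasing and $D(\alpha)\geq0$. This proves $|D|\leq\bar d$.

Next we bound $\cN=\int_{[k_0,k_N]}D^-\dd S$. Let $\beta_j$ be the integral of $|S-b_j|$ over step $j$, and put $\beta_0=\beta_{N+1}=0$. Since $S$ is monotone with values in $[0,b]$, on step $j$ we have
\[
b_{j-1}-\beta_{j-1}/h\leq S\leq b_{j+1}+\beta_{j+1}/h .
\]
So $S$ rises by at most $3\Delta+(\beta_{j-1}+\beta_{j+1})/h$ inside the step. If $D$ is negative somewhere on the step, then $d_{j-1}+d_j\leq\beta_j$, because $\beta_j$ is the total variation of $D$ there. Since $D^-(k_j)=0$ for all $j$, \eqref{dip} and the Cauchy--Schwarz inequality give
\begin{equation}\label{N1}
\cN\leq\tfrac2{99}\Big(6\Delta\bar d+\frac1h\sum_{j=1}^N\beta_j(\beta_{j-1}+\beta_{j+1})\Big)\leq\tfrac2{99}\Big(6\Delta\bar d+2\int_{k_0}^{k_N}(S-S^0)^2\dd z\Big).
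\end{equation}
On the other hand, integration by parts gives
\[
\int_{k_{j-1}}^{k_j}(S-b_j)^2\dd z=d_j\big(S(k_j)-b_j\big)-d_{j-1}\big(S(k_{j-1}+)-b_j\big)-\int_{(k_{j-1},k_j)}D\dd S .
\]
When we sum over $j$, the coefficient of each $d_j$ is at most $b_{j+1}-b_j\leq2\Delta$. For $j=0$ and $j=N$ this uses $0\leq S\leq b$. Hence $\int_{k_0}^{k_N}(S-S^0)^2\dd z\leq2\Delta\bar d+\cN$. Inserting this in \eqref{N1} yields $95\,\cN\leq20\Delta\bar d$, so $\cN\leq\Delta\bar d/4$.

Now apply Lemma \ref{lem:compare} with $S'=S^0$, so that $E=D-v'$. We have $E\geq0$ on $(0,k_0)$, $D\geq0$ on $[k_N,\alpha]$, and $\Pi([k_0,\alpha])\leq Q$. Therefore
\[
J(S^0)-J(S)\geq\int_{[k_0,k_N]}D\dd\Pi-Qv'.
\]
Both partial derivatives of $U[\cdot,\cdot]$ lie in $[\frac12,\frac{1+\theta}2]$. Thus $\Pi(\{k_j\})\geq\Delta/2$ for every $j$, and $\mathrm{d}\Pi\leq\frac{1+\theta}2\dd S+\nu q^*\dd z$ inside each step. Using \eqref{dip} and \eqref{small},
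\[
\int_{[k_0,k_N]}D\dd\Pi\geq\tfrac12\Delta\bar d-\tfrac{1+\theta}2\,\cN-\tfrac4{99}\theta\Delta\bar d\geq\tfrac13\Delta\bar d .\qedhere
\]
\end{proof}

We now solve \eqref{aux}. The quantitative form below will also allow us to round the data in Section \ref{sec:complexity}.

\begin{proposition}[Optimal solutions for the auxiliary problem \eqref{aux}]\label{prop:stable}
The constant $K$ can be chosen so that the following holds. Let $0\leq\zeta\leq\eta$. Let $G\in\cG$ have finite cost and satisfy
\[
H_G\geq\uH-\zeta\ \text{ on }\cL,\qquad J(G)\geq J^*-\zeta .
\]
Then $J(G)\leq J^*+3Q\zeta$, and there is a set $A$ such that
\[
|c(G)-c(G_A)|\leq N^C\sqrt\zeta,\qquad|G-G_A|\leq N^C\zeta\ \text{ at the midpoint of every step}.
\]
If $\zeta=0$, then $G=G_A$. In particular, the optimal solutions of \eqref{aux} are exactly the $2^n$ quantiles $G_A$.
\end{proposition}

\begin{proof}
Let $S$, $\Lambda$ and $v$ be as in Lemma \ref{lem:upper}. By \eqref{split},
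\begin{equation}\label{gap}
-\zeta\leq J(G)-J^*=J(S)-J_0-\Lambda .
\end{equation}

\emph{Localization.} By Lemma \ref{lem:upper} and \eqref{uH1}, Lemma \ref{lem:local} applies with $v'=v+r$. Combined with \eqref{gap} and \eqref{SA}, it gives
\[
\tfrac34\Lambda+\tfrac13\Delta\bar d\leq(1+Q)\zeta+Qr\leq N^C\eta .
\]
Hence $|H_S-H^0|\leq N^C\eta$ on $[k_0,\alpha]$. Define
\[
\sigma_j=S(p_j)-b_j,\quad t_j=(H_S-H^0)(p_j)\quad(1\leq j\leq N),\qquad t_{N+1}=(H_S-H^0)(\alpha).
\]
The number $\sigma_j$ is the left derivative at $p_j$ of $H_S-H^0$, which is convex on step $j$. By \eqref{pivot}, all $|\sigma_j|$ and $|t_j|$ are therefore at most $N^C\eta$. For large $K$ we have $(\sigma,t)\in\cB$ and $\Lambda\leq1$.

\emph{Passage to a staircase.} We replace $H_S$ by a maximum of supporting lines, as in the classical bounds for Lorenz curves from grouped data \cite{G72}. Let $S'=S_{\sigma,t}$ and $E=H_S-H_{S'}$. The lines $L_1,\dots,L_N$ support $H_S$, and $L_0=0\leq H_S$. The line $L_{N+1}$ has slope $b$ and meets $H_S$ at $\alpha$, so it lies below $H_S$ on $[0,\alpha]$. Thus $E\geq0$ on $[0,\alpha]$ and $E(\alpha)=0$. Lemma \ref{lem:compare} gives
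\begin{equation}\label{stair}
J(S)\leq\cJ(\sigma,t)-\nu\Xi,\qquad\text{where }\ \Xi=\int_0^aE|q'|\dd z\geq0 .
\end{equation}
On $[k_{j-1}+h/20,k_j-h/20]$ the function $E=H_S-L_j$ is convex and nonnegative, and it vanishes at $p_j$. So it grows as we move away from $p_j$, and its value at either guard is at most $20\,\Xi/(q_*h)$. Convexity then bounds its slope at the midpoint. That is,
\begin{equation}\label{E1}
E\leq N^C\Xi\ \text{ at all guards},\qquad|S-S'|\leq N^C\Xi\ \text{ at all midpoints}.
\end{equation}
On $[7a/8,1]$ the function $E$ is convex and nonincreasing, and it vanishes at $\alpha$. Hence $E(a)\leq C\Xi$, and $|E|\leq CE(a)$ on $[a,1]$. Consequently
\begin{equation}\label{E2}
|c(S)-c(S')|\leq\int_0^1|E|\,|q'|\dd z\leq C\Xi .
\end{equation}

\emph{Passage to a corner.} Let $\hat\sigma_j$ be the point of $I_j$ nearest to $\sigma_j$, and let $|\cdot|_1$ denote the $\ell^1$ norm. At a guard $z$ of step $j$, the inequality $H_S\geq\uH-v$ and \eqref{uH2} give
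\[
t_j+\sigma_j(z-p_j)+E(z)\geq\min_{s\in I_j}s(z-p_j)-v .
\]
The right guard bounds $\sigma_j$ from below and the left guard bounds it from above. With \eqref{E1} we obtain
\begin{equation}\label{proj}
|\sigma-\hat\sigma|_1\leq N^C\big(v+|t|_1+\Xi\big).
\end{equation}
By \eqref{uH1}, $t_j\geq-v$ for all $j$, so $-\sum_j\lambda_jt_j\leq-\sum_j\lambda_j|t_j|+2Qv$. On the segment from $(\hat\sigma,0)$ to $(\sigma,t)$, each partial derivative of $\cJ$ is within $N^C\eta$ of its value at the origin. By Lemma \ref{lem:calc} and \eqref{proj},
\begin{equation}\label{taylor}
\cJ(\sigma,t)\leq\cJ(\hat\sigma,0)-\sum_j\lambda_j|t_j|+2Qv+N^C\eta\big(v+|t|_1+\Xi\big).
\end{equation}
We now fix $K$ so large that the earlier requirements hold and the factor $N^C\eta$ in \eqref{taylor} is at most $\min(Q,\nu/2,\min_j\lambda_j/2)$ for all $n$. From here on, $C$ may depend on $K$.

Since $\hat\sigma_{3i}=0$, inequality \eqref{corner} provides a set $A$ with $\cJ(\hat\sigma,0)\leq J_0-N^{-C}|\hat\sigma-\sigma^A|_1$. Combine this with \eqref{gap}, \eqref{stair} and \eqref{taylor}, and recall that $3Qv=3Q\zeta+\frac34\Lambda$. The result is
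\[
-\zeta\leq J(G)-J^*\leq3Q\zeta-\tfrac14\Lambda-\tfrac\nu2\,\Xi-\tfrac12\sum_j\lambda_j|t_j|-N^{-C}|\hat\sigma-\sigma^A|_1 .
\]
This proves the upper bound on $J(G)$. Together with \eqref{proj}, it also shows that $\Lambda$, $\Xi$, $|t|_1$ and $|\sigma-\sigma^A|_1$ are at most $N^C\zeta$.

The cost estimate now follows from \eqref{split}, \eqref{E2} and Lemmas \ref{lem:calc} and \ref{lem:upper}. The midpoint estimate follows from \eqref{E1}, because $0\leq G-S\leq(G(\alpha)-b)^+\leq\Lambda/c_0$ on $(0,\alpha]$. If $\zeta=0$, then $S=S'=S_A$ by \eqref{E2}, and $G\vee b=\Gamma$. So $G=G_A$.
\end{proof}

\subsection{Optimal solutions for \texorpdfstring{\eqref{quantile}}{the quantile problem}}

\begin{theorem}[Subset sums in the value function]\label{thm:main}
Suppose that Assumptions \ref{ass:growth} and \ref{ass:convex} hold, and let $\alpha\in(0,1)$. There are constants $C$, $K$ and $\nu>0$ with the following property. For every $n\geq1$ and all $w_1,\dots,w_n\in[1,2]$, there are at most $303n+C$ TVaR constraints with levels in $(0,\alpha]$, and numbers $J^*$ and $x_\emptyset$, such that
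\[
V(x)\leq J^*+\nu x\quad\text{for every feasible }x .
\]
Equality holds if and only if $x=x_\emptyset+(3n)^{-K}w(A)$ for some $A\subseteq\{1,\dots,n\}$. In that case the optimal solutions of \eqref{quantile} are exactly the quantiles $G_A$ for such sets $A$.
\end{theorem}

\begin{proof}
Let $G$ be optimal for the budget $x$. By Lemma \ref{lem:exist}, $V(x)=J(G)+\nu x$. By Proposition \ref{prop:stable}, $J(G)\leq J^*$, with equality only if $G=G_A$ for some $A$. Then $x=c(G_A)$. Conversely, if $c(G_A)=x$, then $G_A$ is feasible and attains the bound, by \eqref{GA}.
\end{proof}

\begin{remark}
These budgets stay away from the boundary of feasibility. The quantile $S_\emptyset$ satisfies every TVaR constraint, and its cost is smaller than $x_\emptyset$ by $c(\Gamma)-c(b)$. This margin is positive and does not depend on $n$.
\end{remark}

\begin{theorem}[Exponentially many regimes]\label{thm:jumps}
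Under the hypotheses of Theorem \ref{thm:main}, for every $n$ there are at most $303n+C$ TVaR constraints with levels in $(0,\alpha]$ for which the following statements hold.
\begin{enumerate}
\item There are budgets $x_1<\dots<x_{2^n}$ such that $V$ equals its concave envelope at each $x_i$ and lies strictly below it on each interval $(x_i,x_{i+1})$. On these intervals, both the Lagrange dual of \eqref{quantile} and the problem with $U$ replaced by its concave envelope have value strictly greater than $V$.
\item For any choice of an optimal surplus $Z_x$ for each feasible budget $x$, the map $x\mapsto(\VaR_{\alpha_j}(Z_x))_{j\leq m}$ has at least $2^n-n-1$ discontinuities.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $w_i=1+\tau2^{-i}$, with a small $\tau\in(0,1)$ to be chosen. The $2^n$ costs $c(G_A)$ are distinct; list them as $x_1<\dots<x_{2^n}$. By Theorem \ref{thm:main}, the concave envelope of $V$ equals $J^*+\nu x$ on $[x_1,x_{2^n}]$, and $V$ meets it there only at the points $x_i$. The dual value is an infimum of affine functions of $x$, and the concavified problem is a concave program. So both values are concave majorants of $V$. This proves the first statement.

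There are $2^n-n-1$ intervals $[x_i,x_{i+1}]$ whose ends come from sets of equal size. Each has length at most $\eta\tau$. Fix one of them, and let $G_x$ be the quantile of $Z_x-\ell$. Since $V$ is nondecreasing,
\[
J(G_x)=V(x)-\nu x\geq J^*-\nu(x-x_i),\qquad x\in[x_i,x_{i+1}].
\]
For $\tau\leq1/\nu$, Proposition \ref{prop:stable} applies with $\zeta=\nu(x-x_i)$.

Let $\mathbf m(G)$ be the vector of values of $G$ at the midpoints of the steps. These midpoints are levels. By Lemma \ref{lem:tune}, the vectors $\mathbf m(G_A)$ are at distance at least $N^{-C}$ from each other, uniformly in $\tau$. So for small $\tau$, the vector $\mathbf m(G_x)$ stays in a union of disjoint closed balls around them. At $x_i$ and $x_{i+1}$ it lies in different balls. Hence it is not continuous on $[x_i,x_{i+1}]$.

It is right-continuous at $x_i$. Indeed, as $x\downarrow x_i$, the cost estimate in Proposition \ref{prop:stable} forces $A$ to be the set with $c(G_A)=x_i$, and the midpoint estimate then gives $\mathbf m(G_x)\to\mathbf m(G_{x_i})$. So there is a discontinuity in $(x_i,x_{i+1}]$, and these intervals are disjoint.
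\end{proof}

Any formula for the optimal surplus that splits the wealth axis into intervals, and is continuous on each of them, therefore needs $2^{\Omega(m)}$ cases. We also obtain a characterization of the concavity hypothesis of \cite{MXY23}. It does not presuppose Assumption \ref{ass:convex}.

\begin{corollary}\label{cor:iff}
Let $u$ be $C^2$ and strictly increasing on $(0,\infty)$, with $u(y)=O(y^\gamma)$ as $y\to\infty$ for some $\gamma\in(0,1)$. The value of \eqref{dynamic} is concave in the initial wealth for every floor $\ell>0$ and every finite family of TVaR constraints if and only if $u$ is concave.
\end{corollary}

\begin{proof}
Sufficiency is in Proposition \ref{prop:bench}. If $u$ is not concave, choose $\ell>0$ with $u''(\ell)>0$ and apply Theorem \ref{thm:jumps} with $n=1$.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

In this section $u$ is the utility \eqref{KT}. The numbers $\ell$, $y_{\rm ref}$, $\chi$, $\gamma_1$, $\gamma_2$, $r_0T$, $\|\xi\|^2T$ and $\alpha\in(0,1)$ are fixed rationals. An \emph{instance} consists of rational levels in $(0,\alpha]$, rational thresholds and a rational budget $x$, written in binary, such that \eqref{quantile} is feasible. For a rational $\ep\in(0,1)$, an \emph{$\ep$-value} of the instance is a rational number $\hat V$ with
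\[
V(x)-\ep\leq\hat V\leq V(x+\ep)+\ep .
\]

The subset sum problem asks, for positive integers $y_1,\dots,y_n\leq\bar y$, whether some subset of the $y_i$ has sum $\bar y$. It is NP-complete \cite{K72}. Abboud et al.\ \cite{ABHS22} prove the following under the strong exponential time hypothesis (SETH): for every $\beta<1$ there is $\delta>0$ such that subset sum cannot be solved in time $O(\bar y^{\,\beta}2^{\delta n})$.

\begin{theorem}[Lower bounds]\label{thm:hard}
There is a constant $C$ such that the following statements hold, even for instances with $x\leq C$.
\begin{enumerate}
\item It is NP-hard, under Turing reductions, to output numbers within $m^{-C}$ of $\VaR_{\alpha_1}(Z^*),\dots,\VaR_{\alpha_m}(Z^*)$ for some optimal surplus $Z^*$.
\item Unless $\mathrm P=\mathrm{NP}$, no algorithm computes an $\ep$-value in time polynomial in the input length and $\log(1/\ep)$.
\item Under SETH, for no $\beta<1/2$ can an $\ep$-value be computed in time $\ep^{-\beta}2^{o(m)}$ times a polynomial in the input length.
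\end{enumerate}
\end{theorem}

\begin{proof}
The normalization of $U$ in Section \ref{sec:quantile} multiplies all values by a fixed rational, so we may use it. Given a subset sum instance, apply the construction with $w_i=1+y_i/(2n\bar y)$. For each $d\in\{1,\dots,n\}$ we will decide whether there is a solution with $d$ elements. Put
\[
x^*=x_\emptyset+\eta\Big(d+\frac1{2n}\Big),\qquad V^*=J^*+\nu x^*,\qquad\ep=N^{-K'}\bar y^{-2},
\]
where $K'$ is a large constant. By \eqref{GA}, $c(G_A)-x^*$ is an integer multiple of $\eta/(2n\bar y)$. It vanishes exactly when $|A|=d$ and $\sum_{i\in A}y_i=\bar y$.

\emph{Rounding.} Replace each level $p_j$ by a rational in $[p_j-\ep,p_j]$. The other levels are already rational. Replace each bound $\uH(z)$ by a rational in $[\uH(z)-2\ep,\uH(z)-\ep]$, and take a rational budget $x\in[x^*,x^*+\ep]$. Since $G_A\leq1$ on $(0,\alpha]$, every $G_A$ satisfies the rounded constraints. In particular $G_\emptyset$ is feasible. Also $x\leq c(\Gamma)+\eta(n+1)+\ep\leq C$. Conversely, the rounded constraints imply $H_G\geq\uH-2\ep$ on $\cL$.

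The rounded instance, and $V^*$ to within $\ep/2$, can be computed in time polynomial in $n$ and $\log\bar y$. Indeed, $p_j$, $f_i$, $g_i$, $J(S^0)$ and $c(S^0)$ have explicit formulas. These use arithmetic with denominators at least $N^{-C}$, rational powers, the exponential, and the normal distribution function and its inverse. The last four are evaluated on fixed compact sets away from their singularities, where polynomially many digits take polynomial time. The numbers $s_i^\pm$ come from two nested bisections. By the proof of Lemma \ref{lem:tune}, the functions involved have slopes of absolute value between $N^{-C}$ and $N^C$ on the relevant ranges, so evaluations to polynomially many digits suffice. At a given level, $H_{S_A}$ depends on whether $i\in A$ for at most two indices $i$. So $\uH$ is a minimum of at most four computable numbers. Finally, draw the tangent from $(b,U(b))$ to the concave branch of $U$. Then $\Gamma=b$ where $\nu q$ is at least its slope, and elsewhere $\Gamma=(U')^{-1}(\nu q)$ on that branch. Thus $J(\Gamma)$ and $c(\Gamma)$ are fixed combinations of truncated log-normal moments.

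\emph{Decoding.} Suppose that $G$ satisfies the rounded constraints and that
\begin{equation}\label{good}
c(G)\leq x^*+2\ep,\qquad\cU(G)\geq V^*-4\ep .
\end{equation}
For large $K'$, Proposition \ref{prop:stable} applies with $\zeta=(4+2\nu)\ep$. Its upper bound on $J(G)$ gives $\nu c(G)=\cU(G)-J(G)\geq\nu x^*-C\ep$. So the set $A$ that it provides satisfies
\[
|c(G_A)-x^*|\leq N^C\sqrt\ep<\eta/(2n\bar y)
\]
when $K'$ is large. Hence $A$ is a solution with $d$ elements.

If such a solution exists, the rounded instance has value at least $V^*$, so each of its optimal quantiles $G$ satisfies \eqref{good}. At the midpoint of step $3i-1$, the number $G-b_{3i-1}$ is within $N^C\ep$ of $s_i^+$ if $i\in A$, and of $s_i^-$ otherwise. We have $|s_i^\pm|\geq N^{-C}$ and $m\geq N$. So, for large $K'$, an approximation whose error is a suitable fixed power of $1/m$ reveals all the signs, and therefore $A$. The decoded set can be checked by integer arithmetic. Trying every $d$ proves the first statement.

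If a solution with $d$ elements exists, every $\ep$-value is at least $V^*-\ep$. If none exists, no quantile satisfying the rounded constraints satisfies \eqref{good}, so every $\ep$-value is at most $V^*-3\ep$. This proves the second statement. Since $m=O(n)$, an algorithm as in the third statement would solve subset sum in time $\bar y^{\,2\beta}2^{o(n)}$ times a polynomial in $n$ and $\log\bar y$. For $2\beta<1$ this contradicts \cite{ABHS22}.
\end{proof}

We finish by showing that time polynomial in $1/\ep$ is enough. The method is rounding followed by dynamic programming, as for the knapsack problem \cite{IK75}.

\begin{theorem}[Approximation scheme]\label{thm:scheme}
Given an instance and $\ep$, one can compute, in time polynomial in the input length, $x$ and $1/\ep$, a step function $G\in\cG$ that satisfies every TVaR constraint and has $c(G)\leq x+\ep$ and $\cU(G)\geq V(x)-\ep$. In particular, an $\ep$-value can be computed in this time.
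\end{theorem}

\begin{proof}
Let $G^*$ be optimal. By \eqref{tail} we can choose an integer $B$, polynomially bounded in $1+x$ and $1/\ep$, such that $G^*(\alpha)\leq B$ and $\cU(G^*\wedge B)\geq V(x)-\ep/2$. For an integer $R$, let $\cG_R$ consist of the quantiles that are constant on each cell $(\frac{i-1}R,\frac iR]$ and take values in $\{0,\frac1R,\frac2R,\dots,B\}$.

Let $\hat G$ be the smallest element of $\cG_R$ above $G^*\wedge B$. It satisfies the TVaR constraints, and $\cU(\hat G)\geq V(x)-\ep/2$. The difference $\hat G-G^*\wedge B$ is at most $B$, and its integral is at most $(B+1)/R$. By the Cauchy--Schwarz inequality,
\[
c(\hat G)\leq x+(B+1)\sqrt{\be[\rho^2]/R}\leq x+\ep/2
\]
for a polynomially bounded $R$.

For each cell and each value, approximate the contributions to cost and to utility by integer multiples of $\ep/(4R)$, with error at most $\ep/(4R)$. Maximize the rounded utility over $\cG_R$, subject to the TVaR constraints and a rounded cost of at most $x+3\ep/4$. The function $\hat G$ is a candidate. So any maximizer $G$ has $c(G)\leq x+\ep$ and $\cU(G)\geq\cU(\hat G)-\ep/2\geq V(x)-\ep$.

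A maximizer is found by dynamic programming over the cells. The state after cell $i$ consists of the current value of $G$, the integer $R^2H_G(i/R)$, and the rounded cost so far. There are polynomially many states. A constraint whose level lies in a given cell can be checked exactly from the preceding state and the value chosen on that cell. Finally, any rational in $[\cU(G),\cU(G)+\ep]$ is an $\ep$-value.
\end{proof}

\begin{remark}
This is consistent with the first part of Theorem \ref{thm:hard}. A surplus of nearly optimal utility is easy to find, but it need not be close to an optimal one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have asked how far the closed-form solution of \cite{MXY23} can be extended. With concave utility, the problem remains a concave program for any number of TVaR constraints. With VaR constraints, it is a concave program for any utility. When local convexity at the floor is combined with many TVaR constraints, the value function can encode subset sums. The optimal surplus can then have exponentially many regimes, and for a Kahneman--Tversky member it is NP-hard to compute. For that member, approximation of the optimal utility in time polynomial in $1/\ep$ remains possible.

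We have not tried to optimize the constant $303$, and we do not know the best power of $1/\ep$. It would also be useful to find conditions on the levels and thresholds under which an S-shaped member has only a few regimes.

\end{document}
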